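# Monotone Chaining and the Empirical Process Limit Theorem for Sparsely Correlated Data

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

A class of functions with a finite $L_2$ bracketing integral satisfies a uniform central limit theorem. Ossiander (1987) proved this for independent observations, and Lumley (2005, Theorem 5) extended it to sparsely correlated ones. Both proofs rest on Bernstein's inequality, which needs bounded summands. The links of the chain must therefore be truncated at a different height on every scale, and the chain stopped at a level that depends on both the function and the sample point. This *adaptive truncation* (Bass, 1985; Pollard, 2002; van der Vaart, 1998, Lemma 19.34) is the difficult part of the argument.

We show that it can be omitted. If a function is approximated by a decreasing sequence of upper brackets, every link of the chain is nonpositive. A centred sum of nonpositive variables has a sub-Gaussian upper tail under second moments alone, so ordinary chaining bounds the process from above. Lower brackets bound it from below.

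The setting is Lumley's. The observations $X_1,\dots,X_n$ have a common law $P$, and each index $i$ has a neighbourhood $\mathcal S_i\subseteq\{1,\dots,n\}$. Observations and neighbourhoods may change with $n$. Call distinct indices $i,j$ *adjacent* if $j\in\mathcal S_i$ or $i\in\mathcal S_j$. The independence assumption is that, for disjoint index sets $A$ and $B$,

$$
(X_i)_{i\in A}\text{ is independent of }(X_j)_{j\in B}\text{ if no }i\in A\text{ is adjacent to any }j\in B. \tag{1·1}
$$

Let $M=\max_i|\mathcal S_i|$, and let $m$ be the greatest number of indices with pairwise disjoint neighbourhoods. The data are *sparsely correlated* if $Mm=O(n)$, which we assume throughout. Put $q=2M+1$. Since $m\le n$, there is a constant $K$ with

$$
qm\le Kn\quad\text{for all }n. \tag{1·2}
$$

We write $\|\cdot\|$ for the $L_2(P)$ norm, and the empirical process is

$$
\mathbb G_nf=\frac{\sqrt m}{n}\sum_{i=1}^n\{f(X_i)-Pf\}.
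$$

Lumley's statement leaves two conditions implicit: his proof lets $m\to\infty$, and it takes from Lumley & Mayer-Hamblett (2003) the convergence of finite-dimensional distributions, which requires the covariances to converge. The statement is false without either condition, even for random signs and the single function $f(x)=x$.

1. If all the $X_i$ are the same sign, then $M=n$, $m=1$, and $\mathbb G_nf=X_1$ is not asymptotically Normal.
2. Take independent pairs with $X_{2j}=X_{2j-1}$ for some $j$ and $X_{2j}=-X_{2j-1}$ for the rest. For even $n$ we have $M=2$, $m=n/2$, and $\operatorname{var}\mathbb G_nf$ is the proportion of pairs of the first kind. This can oscillate between 0 and 1.

Theorem 4 below is Lumley's theorem with these conditions made explicit. It dispenses with his assumption of $2+\delta$ moments, and it gives Gaussian limits along subsequences when the covariances do not converge.

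The closest related work is that of Lee & Song (2019), who obtain a bracketing theorem for neighbourhood dependence by extending the exponential inequality of Janson (2004). They need bounded degrees, possibly after conditioning on high-degree vertices. We also use Janson's method, which splits the data into independent samples. One could then quote Ossiander's theorem for each sample, but that would leave the adaptive truncation inside the citation. We quote no maximal inequality or central limit theorem, and for $M=1$, $m=n$ our argument proves Ossiander's theorem too. Nested brackets are standard in this subject, and one-sided bracketing inequalities appear in Shen & Wong (1994). What we have not seen before is the use of the sign of the links to eliminate the truncation.

Section 2 proves the one-sided inequality. Section 3 proves the central limit theorem for a single function, the step that Lumley quotes. Section 4 gives the chaining argument and the theorem.

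## 2 A ONE-SIDED INEQUALITY FOR SPARSE CORRELATION

For independent data the bound (2·2) below is well known (eg Maurer, 2003). The extension by colouring and Hölder's inequality follows Janson (2004), who builds on Hoeffding (1963).

**Lemma 1** *Let $g\in L_2(P)$. For every index set $A$,*

$$
\operatorname{var}\Big(\frac{\sqrt m}{n}\sum_{i\in A}g(X_i)\Big)\le K\frac{|A|}{n}\|g\|^2. \tag{2·1}
$$

*If $g\le0$, then for all $\lambda\ge0$,*

$$
Ee^{\lambda\mathbb G_ng}\le e^{K\lambda^2\|g\|^2/2}. \tag{2·2}
$$

**Proof:** Any nonempty index set $B$ contains at most $M|B|$ adjacent pairs, so some member of $B$ is adjacent to at most $2M$ others in $B$. Remove that member, colour the rest by induction, and put it back. This colours the indices with $q=2M+1$ colours so that adjacent indices have different colours. By (1·1), the observations within each colour class $I_c$ are mutually independent.

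Split the sum over $A$ into its $q$ colour classes. By Cauchy–Schwarz, $\operatorname{var}\sum_{i\in A}g(X_i)\le q|A|\,\|g\|^2$, and (1·2) gives (2·1).

For $x\le0$ we have $e^x\le1+x+x^2/2$. So if $g\le0$ and $s\ge0$, then $Pe^{sg}\le\exp(sPg+s^2\|g\|^2/2)$. Put $Z_c=\sum_{i\in I_c}\{g(X_i)-Pg\}$ and $t=\lambda\sqrt m/n$. Hölder's inequality gives

$$
Ee^{\lambda\mathbb G_ng}\le\prod_{c=1}^q\big(Ee^{qtZ_c}\big)^{1/q}\le\prod_{c=1}^qe^{qt^2|I_c|\,\|g\|^2/2}=e^{(qm/n)\lambda^2\|g\|^2/2}.\qquad∎
$$

It follows that if $\mathcal D$ is a finite set of nonpositive functions of norm at most $\epsilon$, then

$$
E\max_{g\in\mathcal D}(\mathbb G_ng)^+\le\epsilon\sqrt{2K\log(1+|\mathcal D|)}. \tag{2·3}
$$

Indeed, if $\mu$ is the left side, Jensen's inequality and (2·2) give $e^{\lambda\mu}\le(1+|\mathcal D|)e^{K\lambda^2\epsilon^2/2}$. Take logarithms, divide by $\lambda$, and minimise over $\lambda>0$.

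## 3 CENTRAL LIMIT THEOREM FOR ONE FUNCTION

We use the method of Stein (1972) in its characteristic function form (Tikhomirov, 1980; Bolthausen, 1982). An index may lie in far more than $M$ neighbourhoods, so, like Lee & Song (2019), we first set aside indices of high degree.

**Lemma 2** *If $m\to\infty$ and $g\in L_2(P)$, then $Ee^{\mathrm i\mathbb G_ng}-e^{-\operatorname{var}(\mathbb G_ng)/2}\to0$.*

**Proof:** Put $L=m^{1/12}$ and $D=Lq$. Let $B_j$ consist of $j$ and the indices adjacent to it, and let $A=\{j:|B_j|\le D\}$. Since $\sum_j|B_j|\le nq$, at most $n/L$ indices lie outside $A$. Define

$$
h=g1\{|g|\le L\},\qquad Y_j=\frac{\sqrt m}{n}\{h(X_j)-Ph\},\qquad W=\sum_{j\in A}Y_j,
$$

so that $|Y_j|\le b=2L\sqrt m/n$. By (2·1),

$$
\{E(\mathbb G_ng-W)^2\}^{1/2}\le\sqrt K\big(\|g-h\|+\|g\|/\sqrt L\big)\to0.
$$

It therefore suffices to prove $\phi(1)-e^{-s^2/2}\to0$, where $\phi(t)=Ee^{\mathrm itW}$ and $s^2=EW^2$.

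For $j\in A$ let $T_j=\sum_{k\in A\cap B_j}Y_k$, and put $V=\sum_{j\in A}Y_jT_j$. By (1·1), $Y_j$ is independent of $W-T_j$. Hence $EV=s^2$ and

$$
\phi'(t)=\mathrm i\sum_{j\in A}E\big[Y_je^{\mathrm itW}(1-e^{-\mathrm itT_j})\big].
$$

The sum $V$ has at most $nD$ terms $Y_jY_k$. Such a term is independent of another, $Y_{j'}Y_{k'}$, unless $j'$ or $k'$ lies in $B_j\cup B_k$, which happens for at most $4D^2$ terms. Thus $\operatorname{var}V\le4nD^3b^4$. Using $|1-e^{-\mathrm ix}-\mathrm ix|\le x^2/2$ and $|T_j|\le Db$, we get for $0\le t\le1$

$$
|\phi'(t)+ts^2\phi(t)|\le E|V-s^2|+nD^2b^3\le2\sqrt{nD^3}\,b^2+nD^2b^3=:r_n.
$$

Integrating the derivative of $e^{s^2t^2/2}\phi(t)$ over $[0,1]$ gives $|\phi(1)-e^{-s^2/2}|\le r_n$. Finally $D\le KLn/m$, so $r_n=O(L^5/\sqrt m)\to0$. ∎

If $\|g\|\le\delta$, then $\operatorname{var}\mathbb G_ng\le K\delta^2$ by (2·1). Applying Lemma 2 to multiples of $g$ shows that every subsequence of $\mathbb G_ng$ has a further subsequence with a centred Normal limit of variance at most $K\delta^2$. Hence, for $\eta>0$,

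$$
\limsup_{n\to\infty}\Pr(\mathbb G_ng>\eta)\le e^{-\eta^2/(2K\delta^2)}. \tag{3·1}
$$

## 4 EMPIRICAL PROCESS CENTRAL LIMIT THEOREM

Let $\mathcal F$ be a class of measurable square-integrable functions. An $\epsilon$-bracket is a set $[l,u]=\{f:l\le f\le u\}$, where $l,u$ are measurable, square-integrable and $\|u-l\|\le\epsilon$. Let $N(\epsilon)=N_{[\,]}(\epsilon,\mathcal F,L_2(P))$ be the least number of $\epsilon$-brackets covering $\mathcal F$, and put

$$
H(\epsilon)=\sqrt{\log(1+N(\epsilon))},\qquad J(\delta)=\int_0^\delta H(\epsilon)\,d\epsilon.
$$

The next lemma takes the place of adaptive truncation.

**Lemma 3** *Suppose $J(\delta)<\infty$. From a cover of $\mathcal F$ by $N(\delta)$ $\delta$-brackets, assign to each $f$ a bracket $[l_f,u_f]$ containing it. For every $n$ there are nonnegative random variables $R_n,R_n'$, each with mean at most $8\sqrt{2K}\,J(\delta)$, such that*

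$$
\mathbb G_nl_f-R_n'\le\mathbb G_nf\le\mathbb G_nu_f+R_n\qquad\text{for all }f\in\mathcal F.
$$

**Proof:** Put $\delta_k=2^{-k}\delta$ and $v_0f=u_f$. For each $k\ge1$ fix a cover by $N(\delta_k)$ $\delta_k$-brackets, and assign to each $f$ a bracket containing it. Let $v_kf$ be the pointwise minimum of $v_{k-1}f$ and the upper end of that bracket. Then

$$
f\le v_kf\le v_{k-1}f,\qquad\|v_kf-f\|\le\delta_k.
$$

So the links $v_kf-v_{k-1}f$ are nonpositive and have norm at most $\delta_{k-1}$. As $f$ varies they form a set $\mathcal D_k$ of at most $N(\delta_0)\cdots N(\delta_k)$ functions. Define

$$
R_n=\sum_{k\ge1}\max_{g\in\mathcal D_k}(\mathbb G_ng)^+.
$$

Since $f\le v_kf$, we have $\mathbb G_n(f-v_kf)\le\sqrt m\,P(v_kf-f)\le\sqrt m\,\delta_k$. Telescoping gives $\mathbb G_nf\le\mathbb G_nu_f+R_n+\sqrt m\,\delta_k$, and letting $k\to\infty$ proves the upper inequality. By (2·3),

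$$
\frac{ER_n}{\sqrt{2K}}\le\sum_{k\ge1}\delta_{k-1}\sum_{j=0}^kH(\delta_j)\le4\sum_{j\ge0}\delta_jH(\delta_j)\le8J(\delta),
$$

where the last step holds because $H$ is nonincreasing. For the lower inequality, apply the same argument to $-\mathcal F$ with the brackets $[-u_f,-l_f]$. ∎

We finish with the general criterion for weak convergence, in the sense of Hoffmann-Jørgensen, of processes with bounded paths (van der Vaart, 1998, Theorem 18.14 and Lemma 18.15). Suppose that the finite-dimensional distributions of $\mathbb G_n$ converge, and that for each $\eta>0$ the quantity

$$
\limsup_{n\to\infty}{\Pr}^*\Big(\max_j\sup_{f,g\in\mathcal F_j}|\mathbb G_nf-\mathbb G_ng|>2\eta\Big) \tag{4·1}
$$

can be made arbitrarily small by choosing a finite partition $(\mathcal F_j)$ of $\mathcal F$. Here $\Pr^*$ is outer probability. Then $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit $\mathbb G$. If $\mathbb G$ is centred Gaussian, its paths can be taken uniformly continuous for the semimetric $\{\operatorname{var}(\mathbb Gf-\mathbb Gg)\}^{1/2}$.

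**Theorem 4** *Suppose the $X_i$ are sparsely correlated with common law $P$, that $m\to\infty$, and that $J(1)<\infty$. Put $C_n(f,g)=\operatorname{cov}(\mathbb G_nf,\mathbb G_ng)$. The following are equivalent:*

*(a) $C_n(f,g)$ converges for all $f,g\in\mathcal F$;*

*(b) the finite-dimensional distributions of $\mathbb G_n$ converge;*

*(c) $\mathcal F$ is Donsker: $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centred Gaussian process whose paths are uniformly continuous for $\|\cdot\|$.*

*Moreover, every subsequence has a further subsequence along which all three hold.*

**Proof:** A finite cover by brackets supplies a square-integrable envelope, so $\mathbb G_n$ has bounded paths. Partition $\mathcal F$ according to the $\delta$-bracket assigned in Lemma 3. If $f$ and $g$ are both assigned $[l,u]$, that lemma gives

$$
|\mathbb G_nf-\mathbb G_ng|\le R_n+R_n'+\mathbb G_n(u-l).
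$$

Apply Markov's inequality to $R_n+R_n'$, and (3·1) to each of the $N(\delta)$ functions $u-l$. This bounds (4·1) by

$$
\frac{16\sqrt{2K}\,J(\delta)}{\eta}+N(\delta)e^{-\eta^2/(2K\delta^2)}.
$$

Both terms tend to zero with $\delta$, because $J(\delta)\to0$ and $\delta^2\log N(\delta)\le\delta^2H(\delta)^2\le J(\delta)^2$.

Suppose (a) holds. Lemma 2, applied to linear combinations of members of $\mathcal F$, shows that the finite-dimensional distributions have centred Gaussian limits. The criterion then gives (c), with continuity for $\|\cdot\|$ because $\operatorname{var}(\mathbb Gf-\mathbb Gg)\le K\|f-g\|^2$ by (2·1). Clearly (c) implies (b).

By (2·1), the bilinear forms $C_n$ satisfy $|C_n(f,g)|\le K\|f\|\,\|g\|$ on $L_2(P)$. As $\mathcal F$ is totally bounded, the Arzelà–Ascoli theorem shows that every subsequence has a further subsequence satisfying (a), and hence (c) and (b). If (b) holds for the whole sequence, all these Gaussian limits have the same covariance, which gives (a). ∎
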